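# A Short Proof of the Existence Theorems for the MCP Beyond Copositivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb{R}^n_+\hookrightarrow\mathbb{R}^n$ be upper semicontinuous with nonempty compact convex values, and let $q\in\mathbb{R}^n$. The multivalued complementarity problem (MCP) asks for
$$x\ge 0,\quad y\in F(x)\quad\text{such that}\quad y+q\ge 0,\quad \langle y+q,x\rangle=0.$$
Flores-Bazán proved that it is solvable when $F$ is asymptotically well-behaved, its asymptotic multifunction is of class $\mathbf G(d)$, and $q$ satisfies a dual cone condition. Under strict forms of the last condition, the solution set is nonempty and compact even after suitable copositive perturbations of $F$. We give a short proof of his two main theorems, including the boundary case in which the solution set may be unbounded. It uses only Kakutani's fixed point theorem and the basic compactness properties of upper semicontinuous maps. The regular variation assumption on the re-scaling function turns out to be unnecessary.

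*Keywords:* Complementarity problem, asymptotic multifunction, copositive multifunction, Kakutani's theorem

*Mathematics Subject Classification:* 90C33, 49J53

## 1. Introduction, notation and basic definitions

For $F:\mathbb{R}^n_+\hookrightarrow\mathbb{R}^n$ and $q\in\mathbb{R}^n$, let $\mathcal S(q,F)$ be the set of all $x$ for which
$$x\ge 0,\qquad y+q\ge 0,\qquad \langle y+q,x\rangle=0\qquad\text{for some } y\in F(x).\tag{1}$$
Gowda and Pang [7] solved (1) for copositive and for regular multifunctions by comparing $F$ at infinity with a power $t^\gamma$; see also [6] for polynomial maps. Flores-Bazán and López [4] went beyond copositivity under a homogeneity-type assumption. Flores-Bazán [3] removed that assumption and admitted more general re-scaling functions. His main results are Theorems 4.5 and 4.7 of [3], and the purpose of this note is to prove both in full by a shorter argument.

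The only earlier proof of these theorems known to us is the one in [3]. It starts from Saigal's existence result [10] for variational inequalities on truncations of the orthant, and treats bounded and unbounded sequences of approximate solutions separately. For the unbounded ones it decomposes a simplex into relative interiors of faces, makes two-sided variations inside a face, and passes to the limit in the inequalities along several test vectors [3, Lemma 3.1]. The boundary case needs a further theorem, which recognizes true solutions among the approximate ones [3, Theorem 3.4].

We avoid these steps by working throughout with exact solutions of (1) in which $q$ is replaced by $q+\tau d$, with $d>0$ and $\tau\ge0$. Complementarity then gives a single identity, (7) below, whose right-hand side is $-\tau$. Each assertion follows by evaluating that identity at one vector. In the boundary case it is enough to notice that $\tau>0$ whenever (1) has no solution.

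The ingredients are classical. Lemma 3.1 is a weak form of the basic theorem of complementarity of Lemke and Eaves [2], extended to multifunctions by Saigal [10]; we prove it with the product map used by Debreu [1]. Perturbing $q$ along $d$ and normalizing an unbounded sequence are standard devices [9, 5, 7, 4]. Fixing the support along a subsequence comes from [4, 3], where counterparts of (7) and of the limiting value of $\tau$ are extracted from the variational inequalities. What we contribute is the shorter route from these ingredients to the theorems. No result of [3] or [4] is used.

Section 2 recalls the asymptotic notions needed for the statements. Section 3 contains two lemmas, and Section 4 derives the theorems.

We now fix notation. Vector inequalities are componentwise, $I\doteq\{1,\dots,n\}$, and $\operatorname{supp}x\doteq\{i\in I: x_i\ne0\}$. Given $d>0$ and $\emptyset\ne\alpha\subseteq I$, put
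$$\Delta_\alpha\doteq\{x\ge0:\ \langle d,x\rangle=1,\ \operatorname{supp}x\subseteq\alpha\},\qquad \Delta_d\doteq\Delta_I,$$
and $\operatorname{pos}^+\Delta_\alpha\doteq\{tx:\ t>0,\ x\in\Delta_\alpha\}$. We write $w_\alpha=0$ when $w_i=0$ for all $i\in\alpha$. For $A\subseteq\mathbb{R}^n$,
$$A^*\doteq\{q:\ \langle q,v\rangle\ge0\ \ \forall\, v\in A\},\qquad A^\#\doteq\{q:\ \langle q,v\rangle>0\ \ \forall\, v\in A\setminus\{0\}\}.$$
Note that $\operatorname{int}A^*\subseteq A^\#$: if $q-\varepsilon v\in A^*$ and $v\in A$, then $\langle q,v\rangle\ge\varepsilon|v|^2$.

Let $\mathcal X$ be the class of upper semicontinuous multifunctions $\mathbb{R}^n_+\hookrightarrow\mathbb{R}^n$ with nonempty compact convex values. This class is closed under addition. Its members have closed graphs and map bounded sets to bounded sets. In particular, $\mathcal S(q,H)$ is closed for every $H\in\mathcal X$. A multifunction $G$ is called:

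- *copositive* if $\langle r,x\rangle\ge0$ for all $x\ge0$ and $r\in G(x)$;
- *strictly copositive* if this inequality is strict whenever $x\neq0$;
- *uniformly bounded* if $G(\mathbb{R}^n_+)$ is bounded;
- *zero-subhomogeneous* if $G(\lambda x)\subseteq G(x)$ for all $\lambda>0$ and $x\ge0$.

A zero-subhomogeneous $G\in\mathcal X$ is uniformly bounded, because its values lie in $G(0)\cup G(\Delta_d)$.

We shall use the following fixed point theorem.

**Kakutani's theorem** ([8]). *Let $Z$ be a nonempty compact convex subset of a Euclidean space. If $\Psi:Z\hookrightarrow Z$ has a closed graph and nonempty convex values, then $z\in\Psi(z)$ for some $z\in Z$.*

## 2. Asymptotic multifunctions and well-behaved mappings

The definitions in this section are those of [3]. Let $\mathcal C$ be the set of functions $c:\,]0,+\infty[\,\to\,]0,+\infty[$ with $c(t)\to+\infty$ as $t\to+\infty$. Let $\mathcal C_0$ consist of those $c\in\mathcal C$ for which $c(\lambda t)/c(t)$ has a finite limit as $t\to+\infty$, for every $\lambda>0$.

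Given $F\in\mathcal X$, $c\in\mathcal C$ and $v\ge0$, consider all sequences such that
$$\sigma_k\uparrow+\infty,\qquad 0\le v^k\to v,\qquad y^k\in F(\sigma_kv^k).$$
Then $F^\infty_c(v)$ is the set of all limits of $y^k/c(\sigma_k)$ obtained in this way, and $A^\infty_{F,c}(v)$ is the supremum of the numbers $\limsup_k|y^k|/c(\sigma_k)$. If $G$ is uniformly bounded, then clearly $A^\infty_{G,c}\equiv0$.

For $d>0$, the notation $F_c^\infty\in\mathbf G(d)$ means that
$$\mathcal S(\tau d,F^\infty_c)=\{0\}\qquad\forall\,\tau>0.$$

The two classes of well-behaved mappings are defined through the triples $(\alpha,v,w)$ satisfying
$$\emptyset\ne\alpha\subseteq I,\qquad v\in\Delta_\alpha,\qquad w\in F^\infty_c(v),\qquad w\ge0,\qquad w_\alpha=0.\tag{2}$$
Observe that (2) implies $0\ne v\in\mathcal S(0,F_c^\infty)$.

**Definition 2.1.** Let $d>0$, $c\in\mathcal C$ and $F\in\mathcal X$, with $A^\infty_{F,c}<+\infty$ on $\Delta_d$. We call $F$ an *asymptotically well-behaved*

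(i) $\mathbf T$*-mapping* if every triple (2) satisfies
$$\langle y,v\rangle\ge0\qquad\forall\,x\in\operatorname{pos}^+\Delta_\alpha,\ \forall\,y\in F(x);\tag{3}$$

(ii) $\tilde{\mathbf T}$*-mapping* if every triple (2) satisfies
$$\langle y,x\rangle\ge0\qquad\forall\,x\in\operatorname{pos}^+\Delta_\alpha,\ \forall\,y\in F(x).\tag{4}$$

## 3. Asymptotic analysis of empty or unbounded solution sets

The first lemma says that either (1) is solvable, or the perturbed problems have solutions of every prescribed size.

**Lemma 3.1.** *Let $H\in\mathcal X$, $q\in\mathbb{R}^n$, $d>0$ and $\sigma>0$. There exist $\tau\ge0$ and $x\in\mathcal S(q+\tau d,H)$ such that $\tau=0$ or $\langle d,x\rangle=\sigma$.*

**Proof.** Let $D\doteq\{x\ge0:\langle d,x\rangle\le\sigma\}$, and let $B$ be a closed ball containing $H(D)+q$. On $D\times B$, the multifunction
$$(x,h)\ \mapsto\ \Big(\operatorname*{argmin}_{u\in D}\,\langle h,u\rangle\Big)\times\big(H(x)+q\big)$$
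has a closed graph and nonempty convex values, so it has a fixed point $(x,h)$. Put
$$\tau\doteq\max\{0,-h_1/d_1,\dots,-h_n/d_n\},$$
so that $h+\tau d\ge0$. The vertices of $D$ are $0$ and the points $\sigma e^i/d_i$, where $e^i$ is the $i$-th unit vector. Hence $\langle h,x\rangle=\min_{u\in D}\langle h,u\rangle=-\sigma\tau$, and
$$0\le\langle h+\tau d,x\rangle=\tau\,(\langle d,x\rangle-\sigma)\le0.$$
Equality holds throughout, which proves both assertions. $\square$

The second lemma contains all the asymptotic analysis that is needed.

**Lemma 3.2.** *Let $d>0$, $c\in\mathcal C$, $q\in\mathbb{R}^n$ and $F,G\in\mathcal X$. Assume that $A^\infty_{F,c}<+\infty$ and $A^\infty_{G,c}=0$ on $\Delta_d$, and that $F^\infty_c\in\mathbf G(d)$. If $\mathcal S(q,F+G)$ is empty or unbounded, then there are a triple $(\alpha,v,w)$ satisfying (2) and sequences*
$$\sigma_k>0,\qquad \Delta_\alpha\ni v^k\to v,\qquad y^k\in F(\sigma_kv^k),\qquad r^k\in G(\sigma_kv^k)$$
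*such that*
$$\langle y^k+r^k+q,u\rangle\le0\qquad\forall\,u\in\Delta_\alpha,\ \forall\,k.\tag{5}$$
*If $\mathcal S(q,F+G)$ is empty, the inequality in (5) is strict.*

**Proof.** There are $\tau_k\ge0$ and $x^k\in\mathcal S(q+\tau_kd,F+G)$ with $0<\sigma_k\doteq\langle d,x^k\rangle\uparrow+\infty$. Indeed, if $\mathcal S(q,F+G)$ is unbounded, take $\tau_k=0$. If it is empty, apply Lemma 3.1 with $\sigma=k$; then necessarily $\tau_k>0$, and so $\sigma_k=k$. Choose $y^k\in F(x^k)$ and $r^k\in G(x^k)$ with
$$z^k\doteq y^k+r^k+q+\tau_kd\ge0,\qquad\langle z^k,x^k\rangle=0.\tag{6}$$

Passing to a subsequence, we may assume that all $x^k$ have the same support $\alpha$ and that $v^k\doteq x^k/\sigma_k\to v\in\Delta_\alpha$. Since $A^\infty_{F,c}(v)<+\infty$, we may also assume that $y^k/c(\sigma_k)\to w\in F_c^\infty(v)$. Since $A^\infty_{G,c}(v)=0$, we have $(r^k+q)/c(\sigma_k)\to0$.

By (6), $z^k_\alpha=0$. Therefore
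$$\langle y^k+r^k+q,u\rangle=-\tau_k\qquad\forall\,u\in\Delta_\alpha,\tag{7}$$
which gives (5) and its strict form.

It remains to verify (2). Taking $u=v$ in (7) shows that $\tau_k/c(\sigma_k)\to\tau\doteq-\langle w,v\rangle\ge0$. Thus $w+\tau d=\lim_k z^k/c(\sigma_k)$ is nonnegative and vanishes on $\alpha$, so $0\ne v\in\mathcal S(\tau d,F_c^\infty)$. As $F_c^\infty\in\mathbf G(d)$, this forces $\tau=0$, and (2) follows. $\square$

## 4. Existence theorems

The next theorem contains Theorem 4.5 of [3]. There it is assumed that $c\in\mathcal C_0$, that $q\in\operatorname{int}[\mathcal S(0,F_c^\infty)]^*$ and $G$ is zero-subhomogeneous in (a), and that $q$ lies on the boundary of $[\mathcal S(0,F_c^\infty)]^*$ in (b) and (c).

**Theorem 4.1.** *Let $d>0$ and $c\in\mathcal C$, and let $F\in\mathcal X$ be an asymptotically well-behaved $\mathbf T$-mapping with $F^\infty_c\in\mathbf G(d)$.*

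(a) *If $q\in[\mathcal S(0,F^\infty_c)]^\#$ and $G\in\mathcal X$ is copositive and uniformly bounded (for instance, copositive and zero-subhomogeneous), then $\mathcal S(q,F+G)$ is nonempty and compact.*

(b) *If $q\in[\mathcal S(0,F^\infty_c)]^*$ and $G\in\mathcal X$ is strictly copositive and zero-subhomogeneous, then $\mathcal S(q,F+G)$ is nonempty and compact.*

(c) *If $q\in[\mathcal S(0,F^\infty_c)]^*$, then $\mathcal S(q,F)$ is nonempty.*

**Proof.** Put $G\equiv\{0\}$ in case (c). In every case $G$ is uniformly bounded, so $A^\infty_{G,c}\equiv0$. Suppose the conclusion fails. Since solution sets are closed, $\mathcal S(q,F+G)$ is empty or unbounded, and Lemma 3.2 applies. By (3), $\langle y^k,v\rangle\ge0$. Hence (5) with $u=v$ gives
$$\langle q,v\rangle+\langle r^k,v\rangle\le0,\qquad\text{where } 0\neq v\in\mathcal S(0,F_c^\infty).\tag{8}$$

(a): Copositivity gives $\langle r^k,v^k\rangle\ge0$. As $\{r^k\}$ is bounded, (8) yields $\langle q,v\rangle\le\langle r^k,v^k-v\rangle\to0$. This contradicts $\langle q,v\rangle>0$.

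(b): Here $r^k\in G(v^k)$, so a subsequence converges to some $r\in G(v)$. Then $\langle q,v\rangle+\langle r,v\rangle\le0$, although $\langle q,v\rangle\ge0$ and $\langle r,v\rangle>0$.

(c): The solution set is empty, so the inequality in (8) is strict. Since $r^k=0$, it reads $\langle q,v\rangle<0$, a contradiction. $\square$

Evaluating (5) at $v^k$ instead of $v$ gives Theorem 4.7 of [3], again with $\mathcal C$ in place of $\mathcal C_0$.

**Theorem 4.2.** *Let $d>0$ and $c\in\mathcal C$, and let $F\in\mathcal X$ be an asymptotically well-behaved $\tilde{\mathbf T}$-mapping with $F^\infty_c\in\mathbf G(d)$. If $q\in[\mathcal S(0,F^\infty_c)]^\#$ and $G\in\mathcal X$ is copositive with $A^\infty_{G,c}=0$ on $\Delta_d$, then $\mathcal S(q,F+G)$ is nonempty and compact.*

**Proof.** Otherwise Lemma 3.2 applies. We have $\langle y^k,v^k\rangle\ge0$ by (4), and $\langle r^k,v^k\rangle\ge0$ by copositivity. Thus (5) with $u=v^k$ gives $\langle q,v^k\rangle\le0$. In the limit $\langle q,v\rangle\le0$, which is impossible because $0\ne v\in\mathcal S(0,F_c^\infty)$. $\square$

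**Remark 4.3.** The regular case follows from Lemma 3.2 alone. Let $F\in\mathcal X$ satisfy $A^\infty_{F,c}<+\infty$ on $\Delta_d$ and $\mathcal S(\tau d,F_c^\infty)=\{0\}$ for all $\tau\ge0$. Then no triple (2) exists. Hence $\mathcal S(q,F+G)$ is nonempty and compact for every $q\in\mathbb{R}^n$ and every $G\in\mathcal X$ with $A^\infty_{G,c}=0$ on $\Delta_d$, whether or not $G$ is copositive. This covers Theorem 4.10 and the implication $(f)\Rightarrow(b)$ of Theorem 5.2 in [3].

**Remark 4.4.** A tool as strong as Kakutani's theorem cannot be avoided, because Theorem 4.1 implies it. After a translation, assume that $Z$ lies in the interior of $\mathbb{R}^n_+$. Let $P$ be the projection onto $Z$, and take $F(x)=x-\Psi(Px)$ and $c(t)=t$. Then $F_c^\infty(v)=\{v\}$, and the hypotheses of Theorem 4.1(a) hold with $q=0$ and $G\equiv\{0\}$. A solution $x$ satisfies $x\ge p>0$ and $\langle x-p,x\rangle=0$ for some $p\in\Psi(Px)$. Hence $x=p\in Z$ and $x\in\Psi(x)$.

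## Conclusion

Both main existence theorems of [3] follow from Kakutani's theorem and the identity (7), evaluated at $v$ for $\mathbf T$-mappings and at $v^k$ for $\tilde{\mathbf T}$-mappings. Existence, boundedness and the boundary case are settled by the same argument. The re-scaling function need only be positive and tend to infinity, and in Theorem 4.1(a) the copositive perturbation need only be uniformly bounded.
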